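\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Sufficient Statistics in Multicast Tomography:\\ From Loss to Finite-State Markov Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multicast loss tomography, the observations of any number of probes can be replaced by one count per link, the internal view, without losing information. This paper asks which other link characteristics have this property. We let a probe start in a known state, follow a finite Markov chain with a known generator $Q$ for an unknown time on each link, and be read exactly at the receivers. For every $Q$ and every multicast tree we determine, up to a power that depends only on $Q$, the least number of additive integer counts that are sufficient. The same estimate holds for the least order of an exponential family containing the model. There are exactly four types of behavior, and finite conditions on $Q$ tell them apart. In the first type, linearly many counts suffice on every tree. In the other three, exponentially many are needed on complete binary trees. The first type is described by simplicial complexes and contains models that are not products of independent loss processes. For links that act through a monoid with $q$ elements and have unrestricted laws, the gap is sharp: with $m$ links and $r$ receivers, either $(q-1)m$ counts suffice or at least $2^r-1$ are needed. Delay and bottleneck bandwidth with three or more levels, and the loss patterns of packet trains, fall on the exponential side.
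\end{abstract}

\section{Introduction}

Network tomography infers the behavior of the links of a network from measurements taken at its edge \cite{V96}. In the multicast version, a source sends probes down a tree, and each probe leaves a pattern of readings at the receivers. The method has been applied to loss rates \cite{CDHT99}, delay distributions \cite{LDHT02} and loss patterns \cite{ADV07}. In each case the number of possible patterns is exponential in the number of receivers.

For loss, Zhu and Deng \cite{ZD11} showed that the frequencies of these patterns are not needed. It is enough to count, for each link, the probes that were seen by some receiver below it. They called these counts internal views, and showed that the counts of several sources can be added on shared subtrees. Such a reduction is unusual. The states of the internal nodes are hidden, so the likelihood is a sum over hidden configurations, and a sum has no evident reason to factor.

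This raises the question studied here: \emph{which link characteristics have internal views, and how large is a sufficient statistic when they do not?} We answer it for links that change the state of a probe according to a finite Markov chain, with a known initial state and exact readings at the receivers. The answer is finer than a division between loss and everything else. Some models with dependent marks have internal views. Others have small sufficient statistics on some shapes of tree and only very large ones on other shapes.

\subsection{Contribution and Paper Organization}

For a known generator and one unknown parameter per link, there are three contributions.
\begin{enumerate}
\item Every generator belongs to one of four explicit types. Each type has a simple function of the tree to which the least number of sufficient counts is polynomially equivalent, uniformly over all trees (Theorem~\ref{main}).
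\item The models of the first type have internal views, which can be pooled over trees that share whole subtrees (Theorem~\ref{views}). No other model has polynomially many sufficient counts on all trees.
\item For the other types, on complete binary trees, a sufficient statistic needs a fixed fraction of the bits of the raw trace, even for exponentially many probes. On deep enough trees, no complete sufficient statistic exists for large samples (Corollary~\ref{storage}).
\end{enumerate}
For characteristics that combine along a path through a finite monoid, with an unrestricted law on each link, there is one more.
\begin{enumerate}
\setcounter{enumi}{3}
\item Linearly many counts suffice if the first change of state on a path is final. Otherwise at least $2^r-1$ are needed on every tree with $r$ receivers, and this bound is attained (Theorem~\ref{monoid}).
\end{enumerate}

Section~\ref{sec2} reviews earlier work, defines the problem and states the classification. Section~\ref{sec3} expresses the four types through transition probabilities. Section~\ref{sec4} constructs sufficient statistics, and Section~\ref{sec5} proves the matching lower bounds. Section~\ref{sec6} gives the statistical consequences, Section~\ref{sec7} gives examples, and Section~\ref{sec8} concludes.

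\section{Related Works and Problem Formulation}
\label{sec2}

\subsection{Related Works}

C\'aceres \emph{et al.} \cite{CDHT99} derived the maximum likelihood estimator for Bernoulli losses on a tree. The internal views of \cite{ZD11} were developed by Deng \emph{et al.} \cite{DLZL16}, who wrote the loss likelihood as a standard exponential family on trees and on networks with shared subtrees. These two papers are the closest to the present one, and Theorem~\ref{views} extends their factorization.

For delay, Lo Presti \emph{et al.} \cite{LDHT02} estimated discretized distributions, and Liang and Yu \cite{LY03} replaced the likelihood by a pseudo-likelihood. Deng \emph{et al.} \cite{DLZGL12} accelerated the EM algorithm by grouping the observations into delay patterns. These works construct estimators. We know of no earlier lower bound on the size of a sufficient statistic for these models.

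The same Markov models on trees are used in phylogenetics, where the likelihood is evaluated by Felsenstein's recursion \cite{F81}. Geiger \emph{et al.} \cite{GHKM01} showed that graphical models with hidden variables need not even be curved exponential families. Sturmfels and Sullivant \cite{SS05} studied group-based models, which are toric after a linear change of coordinates. That change does not preserve the form of the likelihood, so it does not give sufficient statistics. Sumner \cite{S16} reduced the general Markov model to quadratically many statistics, with the aim of identifying divergence events rather than retaining the whole likelihood. To our knowledge, the chains that admit small sufficient statistics have not been classified in either field.

We use the likelihood-ratio criterion for sufficiency \cite{LS50}, the completeness of full-rank exponential families \cite{B86}, and one result on posets from \cite{ER07}. Factoring exponential sums as ordinary polynomials is a classical device that goes back to Ritt \cite{R27}.

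\subsection{Notation}

A multicast tree $T$ has a source, node $0$, whose only child is node $1$. Its leaves form the set $R$ of receivers, and $r=|R|\ge2$. The other nodes, apart from the source, are \emph{internal}, and each has at least two children. Link $v$ joins node $v$ to its parent $f(v)$. There are $m\le 2r-1$ links.

Let $R(v)$ be the set of receivers at or below $v$, and let $r_v=|R(v)|$. An internal node $v$ has $\ell_v$ receivers among its children. It is \emph{lowest} if all its children are receivers. Let $\sigma(T)$ be the number of distinct sets
\begin{equation}\label{sigma}
\{v\text{ internal}: R(v)\subseteq J\},\qquad J\subseteq R .
\end{equation}

A probe has a state in a finite set $S$, with $q=|S|\ge2$, and leaves the source in state $o$. Let $Q$ be the generator of a continuous-time Markov chain on $S$. We write $s\le b$ if $b$ is reachable from $s$, and assume that $o\le b$ for all $b$. Link $v$ has an unknown \emph{length} $t_v>0$ and acts on the state by the matrix $K_{t_v}$, where $K_t=e^{tQ}$. Links act independently, and probes are i.i.d. Bernoulli loss is the chain with one transition, from $o$ to ``lost''. If its rate is $1$, link $v$ has loss rate $1-e^{-t_v}$.

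Each probe yields a pattern $x\in S^R$. Its probability $P_x$ is a positive analytic function of the lengths, because the probe may stay in state $o$ until it reaches the leaf links.

\subsection{Size of a Sufficient Statistic}

A \emph{count} is a statistic $\sum_{j=1}^n\phi(x^j)$ of the patterns of $n$ probes, where $\phi:S^R\to\mathbb Z$. Let $x_0$ be the pattern with all readings $o$. Put $h_x=\log(P_x/P_{x_0})$, regarded as a function of the parameters modulo additive constants.

\begin{definition}
$D$ is the rank of the additive group generated by the $h_x$, and $D_0$ is the dimension of their real span.
\end{definition}

\begin{lemma}\label{size}
\begin{enumerate}
\item $D$ is the least number of counts that are jointly sufficient for every $n$. Any sufficient statistic of $n$ probes takes at least $\binom{n+D}{n}$ values.
\item $D_0$ is the least order of an exponential family containing the model.
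\item $r\le D_0\le D$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
A statistic is sufficient exactly when it separates samples whose likelihoods are not proportional, that is, samples with different sums $\sum_j h_{x^j}$. The group is isomorphic to $\mathbb Z^D$, so its coordinates give $D$ sufficient counts. Samples made from $x_0$ and $D$ patterns with independent $h_x$ give $\binom{n+D}{n}$ different sums. Since $k$ counts take only $O(n^k)$ values, fewer than $D$ cannot suffice.

A representation $\log P_x=\phi_0(x)+\sum_{j=1}^k\eta_j\phi_j(x)-\psi$, in which only $\eta_j$ and $\psi$ depend on the parameters, puts every $h_x$ in the span of the $\eta_j$. Conversely, expanding the $h_x$ in a basis gives such a representation.

Clearly $D_0\le D$. Fix $b\ne o$, and take the $r$ patterns in which one receiver $\rho$ reads $b$ and the others read $o$. As the lengths of the non-leaf links tend to zero, their $h_x$ tend to $\log[K_{t_\rho}(o,b)/K_{t_\rho}(o,o)]$. These are nonconstant functions of different variables, so $D_0\ge r$.
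\end{IEEEproof}

\subsection{Internal State}

Let $L_x(s)$ be the probability of $x$ given that node $1$ is in state $s$. We call the vector
\[
V_x=\big(L_x(s)/L_x(o)\big)_{s\in S},
\]
as a function of the lengths $t_v$ with $v\ne1$, the \emph{internal state} of $x$. Let $N$ be the number of different internal states. For loss, $V_x$ records only whether some receiver saw the probe, so $N=2$ and the notion agrees with that of \cite{ZD11}.

The functions $V_x$ are analytic and extend continuously to zero lengths of the non-leaf links. We may therefore use such zero lengths to tell them apart.

\subsection{Four Types of Links}

A \emph{jump} $s\to b$ is a pair of distinct states with $Q(s,b)>0$, and a \emph{path} is a sequence of consecutive jumps. The exit rate of $s$ is $\lambda_s=-Q(s,s)$. The \emph{drop} of the jump $s\to b$ is $\lambda_s-\lambda_b$. Let $E_\delta$ be the matrix that agrees with $Q$ on the jumps of drop $\delta$ and is zero elsewhere. Consider three conditions.

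\begin{itemize}
\item[(C1)] $S$ is a family of finite sets of \emph{marks}, closed under taking subsets, and $o=\emptyset$. The jumps are all additions $s\to s\cup\{i\}$ of one mark within $S$, and such a jump has a rate $c_i$ that depends only on $i$. There are numbers $\delta_i>0$ with
\[
\lambda_s=\lambda_o-\textstyle\sum_{i\in s}\delta_i .
\]
\item[(C2)] The relation $\le$ is a partial order, every interval $[o,b]$ is a Boolean lattice, and the jumps are the covering pairs. A jump $s\to b$ has rate $c(b)/c(s)$, for a positive function $c$ with $c(o)=1$. With $\bar s$ the set of atoms of $[o,s]$, there are numbers $\delta_i>0$ with
\[
\lambda_s=\lambda_o-\textstyle\sum_{i\in\bar s}\delta_i .
\]
\item[(C3)] All drops are positive, the multiset of drops along a path from $o$ to $b$ depends only on $b$, and the matrices $E_\delta$ commute.
\end{itemize}

Up to the names of the states, (C1) is the case of (C2) in which $s\mapsto\bar s$ is injective and $c(s)=\prod_{i\in\bar s}c(i)$. We show in Lemma~\ref{simplicial} that (C2) implies (C3).

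\begin{definition}
The \emph{type} of $Q$ is the least $k$ for which (C$k$) holds. It is $4$ if none of the conditions holds.
\end{definition}

\begin{theorem}\label{main}
Define
\begin{align*}
\Phi_1&=m, & \Phi_2&=m\,\sigma(T),\\
\Phi_3&=\prod_{v\text{ internal}}(1+\ell_v), & \Phi_4&=2^r .
\end{align*}
If $Q$ has type $k$, there is a constant $C$, depending only on $Q$, such that for every multicast tree
\[
\Phi_k^{1/C}\le D_0\le D\le \Phi_k^{C}.
\]
For type $1$, moreover, $D\le(q-1)m$.
\end{theorem}

Table~\ref{tab} shows that three shapes of tree separate the four types. A star has one internal node. A caterpillar is a binary tree whose internal nodes lie on one path.

\begin{table}
\centering
\caption{Values of $\Phi_k$ on trees with $r$ receivers}
\label{tab}
\begin{tabular}{c|ccc}
Type & Star & Caterpillar & Complete binary\\ \hline
1 & $r+1$ & $2r-1$ & $2r-1$\\
2 & $2(r+1)$ & $(2r-1)r$ & $(2r-1)2^{r/2}$\\
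3 & $r+1$ & $3\cdot2^{r-2}$ & $3^{r/2}$\\
4 & $2^r$ & $2^r$ & $2^r$
\end{tabular}
\end{table}

\section{Structure of the Link Models}
\label{sec3}

For $t>0$, put $H_t(s)=K_t(s,s)/K_t(o,s)$ and define $\kappa_t$ by
\begin{equation}\label{kappa}
K_t(s,b)=H_t(s)\,\kappa_t(s,b)\,K_t(o,b).
\end{equation}
Thus $\kappa_t$ is the part of the transition matrix that couples the two ends of a link. It is positive exactly when $s\le b$, and $H_t(o)=\kappa_t(o,b)=\kappa_t(s,s)=1$. We show that (C3) and (C2) are statements about $\kappa_t$.

Let $E=\sum_\delta E_\delta$, let $\Lambda$ be the diagonal matrix of exit rates, and put $g_\delta(t)=\int_0^te^{\delta\tau}d\tau$. Since $Q=E-\Lambda$, the matrix $M_t=e^{t\Lambda}K_t$ satisfies
\begin{equation}\label{ode}
M_t'=\Big(\sum_\delta e^{\delta t}E_\delta\Big)M_t,\qquad M_0=I .
\end{equation}

\begin{lemma}\label{commuting}
Condition (C3) holds if and only if $\kappa_t$ does not depend on $t$. In that case, let $G_b(t)$ be the product of $g_\delta(t)$ over the drops of a path from $o$ to $b$. Then
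\begin{align}
K_t(s,b)&=e^{-\lambda_st}\,e^E(s,b)\,G_b(t)/G_s(t),\label{Kform}\\
\kappa(s,b)&=e^E(o,s)\,e^E(s,b)/e^E(o,b).\label{kform}
\end{align}
\end{lemma}

\begin{IEEEproof}
Assume (C3). Positive drops exclude cycles, so $e^E(s,s)=1$. Because the $E_\delta$ commute, (\ref{ode}) gives $M_t=\exp(\sum_\delta g_\delta(t)E_\delta)$. The exponent equals $G^{-1}EG$, where $G=\mathrm{diag}(G_b(t))$. This proves (\ref{Kform}), and substitution in (\ref{kappa}) gives (\ref{kform}).

Conversely, let $\kappa_t=\kappa$ be constant. If distinct states $s,b$ were reachable from each other, then
\[
\kappa(s,b)\kappa(b,s)=\frac{K_t(s,b)K_t(b,s)}{K_t(s,s)K_t(b,b)}
\]
would be a positive constant that tends to $0$ with $t$. Hence there are no cycles, $M_t(s,s)=1$, and (\ref{kappa}) becomes
\begin{equation}\label{ratio}
M_t(s,b)=\kappa(s,b)\,M_t(o,b)/M_t(o,s).
\end{equation}

For $s\le b$, the order of vanishing of $M_t(s,b)$ at $t=0$ is the least number of jumps from $s$ to $b$. By (\ref{ratio}), every jump therefore raises the distance from $o$ by exactly one. In particular, a jump $s\to b$ of drop $\delta$ is the only path between its ends, and (\ref{ode}) gives $M_t(s,b)=Q(s,b)g_\delta(t)$.

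Now multiply (\ref{ratio}) along any path from $s$ to $b$, with drops $\delta_1,\dots,\delta_k$. The ratios telescope, and
\begin{equation}\label{prod}
M_t(s,b)=\text{const}\cdot g_{\delta_1}(t)\cdots g_{\delta_k}(t)
\end{equation}
with a positive constant. We derive the three parts of (C3) from this identity.

Every jump lies on a path from $o$ to an absorbing state $b$. The drops of this path add up to $\lambda_o$. So $K_t(o,b)$ is a positive multiple of $\prod_j\int_0^te^{-\delta_j\tau}d\tau$. Each factor is increasing, and it is unbounded if $\delta_j\le0$. Since $K_t(o,b)\le1$, all drops are positive.

Next, $e^{(\lambda_b-\lambda_s)t}M_t(s,b)$, divided by its limit as $t\to\infty$, equals $\prod_j(1-e^{-\delta_jt})$. The rate at which this product tends to $1$ gives the least drop. Removing its factor and repeating recovers all the drops. So their multiset depends only on $s$ and $b$.

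Finally, let $\delta\ne\delta'$. Suppose that $W=(E_\delta E_{\delta'})(s,b)$ and $W'=(E_{\delta'}E_\delta)(s,b)$ are not both zero. Every path from $s$ to $b$ then has drops $\delta$ and $\delta'$, and (\ref{ode}) gives
\[
M_t'(s,b)=We^{\delta t}g_{\delta'}(t)+W'e^{\delta't}g_\delta(t).
\]
By (\ref{prod}), this is a multiple of $e^{\delta t}g_{\delta'}(t)+e^{\delta't}g_\delta(t)$. The two terms are linearly independent functions, so $W=W'$.
\end{IEEEproof}

The next proof uses \cite[Proposition 2.15]{ER07}: a finite graded poset with least and greatest elements, in which every interval of length $k$ has $k!$ maximal chains for every $k$, is a Boolean lattice.

\begin{lemma}\label{simplicial}
Condition (C2) holds if and only if $\kappa_t(s,b)=1$ for all $s\le b$ and $t>0$. It implies (C3), and for $s\le b$,
\begin{equation}\label{K2}
K_t(s,b)=e^{-\lambda_st}\,\frac{c(b)}{c(s)}\prod_{i\in\bar b\setminus\bar s}g_{\delta_i}(t).
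\end{equation}
\end{lemma}

\begin{IEEEproof}
Assume (C2). A jump that adds the atom $i$ has drop $\delta_i$. If $|\bar b\setminus\bar s|=k$ and $s\le b$, the $k!$ paths from $s$ to $b$ add these atoms in all possible orders. The product of the rates along each is $c(b)/c(s)$. This gives (C3) and $e^E(s,b)=c(b)/c(s)$. Lemma~\ref{commuting} then gives (\ref{K2}) and $\kappa(s,b)=1$.

Conversely, suppose that $\kappa_t(s,b)=1$ for $s\le b$. By Lemma~\ref{commuting}, (C3) holds. So all paths between two given states have the same number of jumps, and the jumps are the covering pairs of a partial order with graded intervals.

Put $c(b)=e^E(o,b)$. By (\ref{kform}), $e^E(s,b)=c(b)/c(s)$ for $s\le b$. For a jump, this says that $Q(s,b)=c(b)/c(s)$. If $[s,b]$ has length $k$ and $p$ maximal chains, it follows that
\[
\frac{c(b)}{c(s)}=e^E(s,b)=\frac{p}{k!}\,\frac{c(b)}{c(s)} .
\]
Hence $p=k!$, and the intervals are Boolean by the cited result.

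An interval of length two contains two paths with the same multiset of drops. If the two drops differ, commutation forces them to occur in opposite orders on these paths. In either case, opposite sides of the square have equal drops. So within $[o,b]$ every jump that adds the atom $i$ has the same drop $\delta_i>0$ as the jump $o\to i$. Adding drops along a path gives the formula for $\lambda_b$.
\end{IEEEproof}

\section{Likelihood Function and Sufficient Statistics}
\label{sec4}

\subsection{Internal Views for Type 1}

Under (C1), let $n_{v,i}$ be the number of probes for which every receiver in $R(v)$ reads a set containing the mark $i$. For loss this is the number of probes seen by no receiver below link $v$, which is equivalent to the internal view of \cite{ZD11}.

\begin{theorem}\label{views}
Under (C1), the log-likelihood of $n$ probes is
\begin{equation}\label{loglik}
\sum_v\Big[-n\lambda_ot_v+\sum_i n_{v,i}\log\eta_{v,i}\Big],
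\end{equation}
where $\eta_{v,i}>0$ depends only on link $v$ and the links below it. Consequently:
\begin{enumerate}
\item The $n_{v,i}$ are sufficient, and $D\le(q-1)m$. This remains true if each link has its own unknown rates satisfying (C1) on the same family $S$.
\item Suppose that several trees carry independent probes, and that trees sharing a link share the whole subtree below it. Then the sums of the $n_{v,i}$ over the trees are sufficient.
\item If the links of a tree have a common generator in which all $c_i$ are equal and all $\delta_i$ are equal, the $m$ counts $\sum_in_{v,i}$ are complete and sufficient.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By (\ref{K2}), a transition probability of link $v$ is $e^{-\lambda_ot_v}$ times one weight for each mark $i$. The weight is
\begin{itemize}
\item $1$ if $i$ is absent at both ends;
\item $\mu_{v,i}=c_ig_{\delta_i}(t_v)$ if $i$ is acquired on the link;
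\item $\nu_{v,i}=e^{\delta_it_v}$ if $i$ is present at both ends;
\item $0$ if $i$ disappears.
\end{itemize}
To obtain $P_x$, we sum over the hidden states in $S$. We may instead sum over arbitrary sets of marks. Indeed, in a term of nonzero weight each hidden set is contained in a reading, and so belongs to $S$. The sum therefore factors over the marks.

Fix a mark and omit its index. Let $Y_v=1$ if all of $R(v)$ reads the mark, and $Y_v=0$ otherwise. A node with $Y_v=0$ cannot carry the mark. So the factor of this mark is the product of $A_v$ over the highest nodes with $Y_v=1$, where $A_v$ is the total weight of marking all of $R(v)$ when $f(v)$ is unmarked. For a receiver, $A_v=\mu_v$. For an internal node,
\[
A_v=\mu_v\prod_{u\text{ strictly below }v}\nu_u+\prod_{u:\,f(u)=v}A_u .
\]
Put $\eta_v=A_v/\prod_{u:f(u)=v}A_u$. By telescoping, the factor equals $\prod_v\eta_v^{Y_v}$. This proves (\ref{loglik}).

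There are at most $q-1$ marks, and the calculation did not use equality of the rates on different links. This gives 1). In 2), a shared link has the same $\eta_{v,i}$ in every tree, so its counts add.

In 3), $\eta_{v,i}=\eta_v$ does not depend on $i$. Fix the lengths below $v$ and vary $t_v$. Then $\eta_v$ covers $(0,\infty)$ if $v$ is a receiver, and $(1,\infty)$ otherwise. So the natural parameters $\log\eta_v$ cover an open subset of $\mathbb R^m$, and completeness follows \cite{B86}.
\end{IEEEproof}

\subsection{Sufficient Statistics for Types 2 and 3}

\begin{lemma}\label{upper}
Under (C3), $D\le qr+\Phi_3^{\,q}$. Under (C2), $D\le qr+\sigma(T)^q$.
\end{lemma}

\begin{IEEEproof}
Apply (\ref{kappa}) to each leaf link. This gives $P_x=F_x\prod_{\rho\in R}K_{t_\rho}(o,x_\rho)$, where
\begin{multline*}
F_x=\sum_X\ \prod_{v\text{ internal}}K_{t_v}(X_{f(v)},X_v)\\
\times\prod_{\rho\in R}H_{t_\rho}(X_{f(\rho)})\,\kappa(X_{f(\rho)},x_\rho).
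\end{multline*}
The sum is over the states of the internal nodes, with $X_0=o$. So $D$ is at most $qr$ plus the number of different functions $F_x$.

Under (C3), $\kappa$ does not depend on the lengths. Thus $F_x$ depends only on how many of the receivers attached directly to each internal node give each reading. There are at most $\Phi_3^{\,q}$ possibilities.

Under (C2), $\kappa(s,b)$ is the indicator of $s\le b$. The hidden states in a nonzero term increase down the tree. So the product of the $\kappa$'s is the indicator that $X_v\le x_\rho$ for all internal $v$ and all $\rho\in R(v)$. Hence $F_x$ is determined by the $q$ sets (\ref{sigma}) with $J=\{\rho:x_\rho\ge s\}$, $s\in S$.
\end{IEEEproof}

\section{Internal States and Lower Bounds}
\label{sec5}

The lower bounds take two steps. First, a model in a small exponential family has few internal states, because its likelihoods are built from few irreducible factors. Second, the types 2, 3 and 4 have many internal states.

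\subsection{A Small Exponential Family Has Few Internal States}

Let $\omega_1,\dots,\omega_k$ be a basis of the additive group generated by the eigenvalues of $Q$, and put $z_j=e^{\omega_jt}$. The functions $t^ae^{\omega t}$ are linearly independent. So $\mathcal R=\mathbb C[t,z_1,\dots,z_k]$ is a polynomial ring in $k+1$ variables. Differentiation in $t$ maps $\mathcal R$ to itself and does not raise the total degree. There are a monomial $Z$ in the $z_j$ and an integer $d$ such that all entries of $ZK_t$ lie in $\mathcal R$ and have degree at most $d$. Both $k$ and $d$ depend only on $Q$.

\begin{lemma}\label{factors}
Fix all lengths but one, allowing zeros, and call the remaining length $t$. Let $\mathcal X$ be a set of patterns whose resulting probabilities $p_x(t)$ are positive for $t>0$. Up to constant multiples, there are at most
\[
B=\big(d(D_0+1)+k+1\big)^d
\]
different functions $p_x$ with $x\in\mathcal X$.
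\end{lemma}

\begin{IEEEproof}
Each $Zp_x$ is a nonzero element of $\mathcal R$ of degree at most $d$. Let $e_x(\pi)$ be the multiplicity of the irreducible polynomial $\pi$ in it.

Suppose that real numbers $\alpha_x$, $x\in\mathcal X$, satisfy $\sum\alpha_x=0$ and $\sum\alpha_xh_x=0$ modulo constants. By continuity, $\sum\alpha_x\log p_x(t)$ is constant. Differentiating gives
\[
\sum_\pi\Big(\sum_x\alpha_xe_x(\pi)\Big)\frac{\pi'}{\pi}=0 .
\]
If the coefficient of $\pi$ is nonzero, clearing denominators shows that $\pi$ divides $\pi'$. By degree, $\pi'=\omega\pi$ for a constant $\omega$. So $\pi$ is a multiple of $e^{\omega t}$. It is therefore a monomial in the $z_j$ and, being irreducible, is one of the $z_j$ up to a scalar.

Delete the coordinates $z_1,\dots,z_k$ from the vectors $e_x$. We have shown that the shortened vectors satisfy every linear relation among the pairs $(1,h_x)$. Their span is thus generated by at most $D_0+1$ of them, each with at most $d$ nonzero entries. So at most $d(D_0+1)+k$ irreducible polynomials occur in all the $Zp_x$ together. Each $Zp_x$ is a constant times a product of at most $d$ of these.
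\end{IEEEproof}

\begin{theorem}\label{count}
There is a constant $C_1$, depending only on $Q$, such that $N\le D_0^{C_1}$ for every multicast tree.
\end{theorem}

\begin{IEEEproof}
Split the branches leaving node $1$ into two nonempty parts. Define the internal state of each part from its own readings, in the same way as $V_x$. Then $V_x$ is the entrywise product of the two. So $N\le N_1N_2$, where $N_j$ is the number of internal states of part $j$. We bound $N_1$ by using part $2$ as a measuring device.

Write $V_y$ for the internal state of a pattern $y$ on part $1$. By analyticity, we can fix positive lengths in part $1$ at which the $N_1$ different functions take different values. Set $t_1=1$. In part $2$, give the non-leaf links length $0$, one leaf link length $t$, and the other $r'\ge0$ leaf links length $1$.

Extend $y$ by the reading $b$ at all receivers of part $2$. Up to a positive factor independent of $t$, the resulting pattern has probability
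\[
p_{y,b}(t)=\sum_s a_b(s)\,V_y(s)\,K_t(s,b),
\]
where $a_b(s)=K_1(o,s)K_1(s,b)^{r'}$. Both $a_b(o)$ and $a_b(b)$ are positive. In particular, $p_{y,b}(t)>0$ for $t>0$.

Suppose that $p_{y',b}=\gamma_b\,p_{y,b}$ for every $b$, with constants $\gamma_b$. Setting $t=0$ gives $V_{y'}(b)=\gamma_bV_y(b)$, and so $\gamma_o=1$. Setting $t=1$ then gives
\[
\sum_s a_b(s)\,V_y(s)\,K_1(s,b)\,(\gamma_s-\gamma_b)=0 .
\]
Choose $b$ with the largest $\gamma_b$. No term is positive, and the coefficient of $\gamma_o-\gamma_b$ is positive. Hence $\gamma_b=\gamma_o=1$. The same argument applies to the smallest $\gamma_b$, so $V_{y'}=V_y$.

Thus the $q$ functions $p_{y,b}$, taken up to constant multiples, determine $V_y$. Lemma~\ref{factors} gives $N_1\le B^q$, and likewise $N_2\le B^q$. Since $D_0\ge2$, the bound $N\le B^{2q}$ has the required form.
\end{IEEEproof}

\subsection{Counting the Internal States}

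\begin{theorem}\label{many}
For every multicast tree, $N\ge2^r$ in type 4, $N\ge\Phi_3^{1/2}$ in type 3, and $N\ge\sigma(T)-1$ in type 2.
\end{theorem}

\begin{IEEEproof}
If all non-leaf links below node $1$ have length zero, (\ref{kappa}) gives
\begin{equation}\label{star}
V_x(s)=\prod_{\rho\in R}H_{t_\rho}(s)\,\kappa_{t_\rho}(s,x_\rho).
\end{equation}

\emph{Type 4.} By Lemma~\ref{commuting}, some $\kappa_t(s,a)$ is not constant. Necessarily $s\le a$ and $a\ne s$. Let $x$ equal $a$ on a set $J\subseteq R$ and $s$ elsewhere. Then (\ref{star}) is a fixed function times $\prod_{\rho\in J}\kappa_{t_\rho}(s,a)$. This product depends on exactly the variables indexed by $J$. So the $2^r$ choices of $J$ give different internal states.

For the other two types, $\kappa$ is constant, and we test one internal node $v\ne1$ at a time. Give link $v$ and all leaf links length $1$, and the other links below node $1$ length $0$. Write $K=K_1$ and $H=H_1$. Summing over the state $u$ of node $v$ and applying (\ref{kappa}), we get
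\begin{multline}\label{test}
V_x(s)=H(s)^{r-r_v+1}\prod_{\rho\notin R(v)}\kappa(s,x_\rho)\\
\times\frac{\sum_u\kappa(s,u)\,w_x(u)}{\sum_uw_x(u)},
\end{multline}
where
\[
w_x(u)=K(o,u)\,H(u)^{r_v}\prod_{\rho\in R(v)}\kappa(u,x_\rho).
\]

\emph{Type 3.} By Lemma~\ref{simplicial}, there is a pair $s\le a$ with $\theta=\kappa(s,a)\ne1$. Choose $s$ minimal among all such pairs. Then $o<s<a$, and $\kappa(u,s)=\kappa(u,a)=1$ for all $u<s$.

Consider the patterns in $\{s,a\}^R$ that have at least one reading $s$ under each lowest node. Let $j(v)$ be the number of readings $a$ in $R(v)$. By (\ref{star}), $V_x$ determines $\theta^{j(1)}$, and hence $j(1)$.

In (\ref{test}), $w_x(u)$ vanishes unless $u\le s$, and it does not depend on $x$ when $u<s$. Only $u=s$ contributes to the numerator. Therefore
\[
V_x(s)=\frac{\theta^{j(1)}}{\alpha+\alpha'\theta^{j(v)}},
\]
with positive $\alpha,\alpha'$ that do not depend on $x$. So $V_x$ determines $j(v)$ for every internal node.

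By subtraction, it determines the number of readings $a$ among the receivers attached directly to each internal node. These numbers can be chosen independently. There are $\ell_v$ choices at a lowest node and $1+\ell_v$ at any other. At a lowest node $\ell_v\ge2$, so $\ell_v\ge(1+\ell_v)^{1/2}$. This gives $N\ge\Phi_3^{1/2}$.

\emph{Type 2.} Put $\chi(u)=c(u)/\prod_{i\in\bar u}c(i)$. By (\ref{K2}),
\begin{equation}\label{weights}
K(o,u)H(u)^{r_v}=e^{-\lambda_o}\,\chi(u)^{1-r_v}\prod_{i\in\bar u}y_i ,
\end{equation}
where $y_i=e^{\delta_ir_v}[c(i)g_{\delta_i}(1)]^{1-r_v}>0$. The function $w_x$ equals this weight on the set $U$ of common lower bounds of the readings in $R(v)$, and is zero elsewhere.

Suppose that all readings are $\ge s$. Then (\ref{test}) is a positive constant, independent of $x$, times the fraction $\varphi(U)$ of the weight of $U$ that lies on states $\ge s$. We find states $a,b$ and $o<s<a$, with $s\le b$, such that
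\begin{equation}\label{differ}
\varphi([o,a])\ne\varphi([o,a]\cap[o,b])
\end{equation}
for every tested node $v$.

Two observations are used. If the weight on a Boolean interval $[o,u]$ containing $s$ is proportional to $\prod y_i$, its fraction is
\[
\varphi_0=\prod_{i\in\bar s}\frac{y_i}{1+y_i}.
\]
Also, changing only the weight of a state $a\ge s$, or deleting that state, changes the fraction, because $o$ keeps positive weight. Since (C1) fails, there are two cases.

If $\chi$ is not identically $1$, take a minimal state $a$ with $\chi(a)\ne1$. It has at least two atoms. Let $s=b$ be a state covered by $a$. Then $\varphi([o,s])=\varphi_0$. Since $r_v\ge2$, the weight (\ref{weights}) on $[o,a]$ departs from product form at $a$, and only there. So $\varphi([o,a])\ne\varphi_0$.

If $\chi$ is identically $1$, there are distinct states $a,b$ with $\bar a=\bar b$. Choose them with $|\bar a|$ least, noting that $|\bar a|\ge2$. By minimality, $[o,a]\cap[o,b]=[o,a]\setminus\{a\}$. Let $s$ be a state covered by $a$. Then $\varphi([o,a])=\varphi_0$, and deleting $a$ changes this value. So (\ref{differ}) holds in both cases.

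Now let $x$ equal $a$ on $J$ and $b$ elsewhere, where $J$ contains a receiver of each lowest node. The set $U$ is $[o,a]$ if $R(v)\subseteq J$, and $[o,a]\cap[o,b]$ otherwise. By (\ref{differ}), $V_x$ determines which internal nodes $v\ne1$ satisfy $R(v)\subseteq J$.

The restriction on $J$ excludes none of the sets (\ref{sigma}). If a lowest node has no receiver in $J$, adding just one of its receivers leaves that set unchanged. Finally, node $1$ belongs to the set only when $J=R$. Hence $N\ge\sigma(T)-1$.
\end{IEEEproof}

\subsection{Proof of the Classification}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
The upper bounds follow from Theorem~\ref{views}, Lemma~\ref{upper} and the trivial bound $D\le q^r$. Constants and the term $qr$ are absorbed in the exponent because each $\Phi_k$ exceeds $r\ge2$.

For the lower bounds, Lemma~\ref{size} gives $m\le2r-1\le D_0^2$. This settles type 1. In types 2, 3 and 4, Theorem~\ref{many} gives
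\[
\Phi_2\le(N+1)D_0^2,\qquad \Phi_3\le N^2,\qquad \Phi_4\le N,
\]
respectively. Theorem~\ref{count} completes the proof.
\end{IEEEproof}

\section{Statistical Properties}
\label{sec6}

\subsection{Storage and Completeness}

The next result applies to all sufficient statistics, whether or not they are counts.

\begin{corollary}\label{storage}
Let $Q$ have type 2, 3 or 4, and let $T$ be a complete binary tree. There are $\varepsilon>0$ and $r_0$, depending only on $Q$, with the following properties.
\begin{enumerate}
\item If $n\le2^{\varepsilon r}$, every sufficient statistic of $n$ probes takes at least $2^{\varepsilon nr}$ values.
\item If $r\ge r_0$, then for all sufficiently large $n$ there is no complete sufficient statistic.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Theorem~\ref{main} and Table~\ref{tab} give $D\ge2^{2\varepsilon r}$ for some $\varepsilon>0$. Part 1) follows from Lemma~\ref{size} and $\binom{n+D}{n}\ge(D/n)^n$.

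For 2), use one copy of the ring $\mathcal R$ for each link. After multiplication by a fixed monomial, the likelihood of any sample has degree at most $dn$ in each copy. So the likelihoods span a space of dimension at most $(dn+1)^{(k+1)m}$. For large $r$ we have $D>(k+1)m$, and then $\binom{n+D}{n}$ exceeds this dimension for large $n$. The probabilities of the values of any sufficient statistic are therefore linearly dependent. A dependence is a nonzero unbiased estimator of zero.
\end{IEEEproof}

The raw trace occupies $nr\log_2q$ bits. In the range of 1), a sufficient summary can thus save only a constant factor in the worst case. With internal views, $O(m\log(n+1))$ bits are enough.

\subsection{Links with Unrestricted Laws}

In tomography, the whole law of a link characteristic is often unknown. Let $S$ be a finite monoid with identity $o$ and $q\ge2$ elements. Link $v$ multiplies the state on the right by an independent random element. Its law $\theta_v$ is unknown and may be any law with full support. The numbers $D$ and $D_0$ are defined as before, with the $\theta_v$ as parameters.

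\begin{theorem}\label{monoid}
If $ab=a$ for all $a\ne o$ and all $b$, then $D\le(q-1)m$ on every multicast tree. For every other finite monoid, on every multicast tree,
\[
D\ge D_0\ge2^r-1 .
\]
Equality holds for the group with two elements.
\end{theorem}

\begin{IEEEproof}
In the first case, regard each element other than $o$ as a single mark. The link has matrix $e^{Q_v}$, where the only jumps of $Q_v$ leave $o$. The total rate is $-\log\theta_v(o)$, and it is divided in proportion to $\theta_v$. Condition (C1) holds, so Theorem~\ref{views} applies.

Otherwise, choose $a\ne o$ and $b$ with $ab\ne a$. Let $\Pi_u$ be the transition matrix of right multiplication by $u$, and put $Q=\sum_{u\in S}(\Pi_u-I)$. For $t>0$, $e^{tQ}$ is a mixture of all the $\Pi_u$ with positive weights, so it is an admissible link.

The state $ab$ is reached from $o$ by the path $o\to a\to ab$, and also by a path with at most one jump. So (C3) fails, and Theorem~\ref{many} gives $2^r$ patterns with different internal states. Fix positive lengths below node $1$ at which their vectors $V_x$ are different, and leave $\theta_1$ free. For these patterns, $P_x$ is a constant multiple of the linear form
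\[
l_x(\theta_1)=\sum_s\theta_1(s)V_x(s).
\]
The forms are pairwise nonproportional, since $V_x(o)=1$.

Suppose that $\sum\alpha_x=0$ and that $\sum\alpha_x\log l_x$ is constant on the open simplex. By homogeneity, it is constant on the positive orthant. Differentiating in $\theta_1(o)$ gives $\sum\alpha_x/l_x=0$. The terms have different poles, so all $\alpha_x$ vanish. Hence $D_0\ge2^r-1$. When $q=2$ there are only $2^r$ patterns, so $D\le2^r-1$.
\end{IEEEproof}

\section{Examples}
\label{sec7}

\emph{Loss and its cause.} Suppose the reading reports the cause of the first failure on the path. The states are $\emptyset$ and one singleton for each cause. This has type 1, and is the first case of Theorem~\ref{monoid}.

\emph{Packet trains.} Let a probe be a train of at least two packets, each lost independently at rate $1$. If the receivers report which packets were lost, the model has type 1. If they report only how many were lost, all drops equal $1$ and the states form a chain of length at least two. The model then has type 3. Discarding the packet identities thus raises the number of sufficient counts from linear to exponential on a caterpillar, although it stays polynomial on a star. If the identities are kept but two packets can also be lost in one event, paths with the same ends have different numbers of jumps, and the model has type 4.

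\emph{Marks on a graph.} Take a simple $k$-regular graph on $p$ vertices, with $k\ge1$. The states are $\emptyset$, the vertices and the edges. Let $\emptyset\to\{i\}$ have rate $2/p$, and let $\{i\}\to\{i,j\}$ have rate $1/k$ for each neighbor $j$. The exit rates are $2$, $1$ and $0$, so (C2) holds. The type is 1 if $k=p/2$, and 2 otherwise.

Two independent losses with causes correspond to a complete bipartite graph. The triangular prism has $p=6$ and $k=3$, but is not bipartite. It gives a 16-state model that is not such a product. Nevertheless, by Theorem~\ref{views}, it has one complete sufficient count per link on every tree.

\emph{Delay, bandwidth and bursts.} The second case of Theorem~\ref{monoid} covers delay in $\{0,\dots,k\}$ with saturating addition and $k\ge2$. It also covers bottleneck bandwidth with at least three levels, and the loss pattern of at least two packets with an unrestricted joint law. Each needs at least $2^r-1$ counts on every tree.

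\emph{Reversible changes.} Any chain with a cycle of jumps has type 4. This includes bit errors and every irreducible substitution model started from a known state.

\section{Conclusion}
\label{sec8}

For finite-state Markov links with a known initial state and exact readings, the size of a sufficient statistic is governed by the matrix $\kappa_t$ that couples the two ends of a link. If it varies with the length, exponentially many counts are needed on every tree. If it is constant, the receivers attached to a common node can be summarized together. If it is the indicator of reachability, only the common lower bounds of the readings below each node remain to be recorded, besides the counts at single receivers. Internal views on all trees require, in addition, that the states form a simplicial complex whose marks are acquired at constant rates.

The exponent in Theorem~\ref{main} has not been optimized. The results concern exact sufficiency, and do not exclude small statistics that retain most of the information. Receivers that observe only a function of the state are not covered, unless that function is itself a Markov chain.

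\end{document}
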